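\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hh}{\mathbb H}
\newcommand{\shell}{\mathcal K}
\newcommand{\score}{\mathsf s}
\newcommand{\T}{\mathsf T}
\newcommand{\rem}{\mathsf r}
\newcommand{\HWN}{\mathrm{HWN}_d}

\begin{document}

\title{Sharp Finite-Sample Efficiency of Profile Likelihood for Hyperbolic Wrapped Normal Models in Growing Dimension}
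\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the location of an anisotropic hyperbolic wrapped normal distribution on $\Hh^d$ from $n$ observations when the covariance $\Sigma$ is unknown. You (2026) proved that, for fixed $d$, the profile maximum likelihood estimator on a covariance shell is locally asymptotically minimax, assuming nonsingular information and uniformly integrable risk. We remove both assumptions and replace the limit by a finite-sample bound. The squared geodesic risk is within a factor $1+Cd/n$ of the information bound whenever $d\le cn$, although the nuisance parameter has dimension of order $d^2$. We then remove the shell. The unconstrained profile likelihood, maximized over a halfspace-depth region, satisfies the same bound with absolute constants for every positive definite $\Sigma$ with $\tr\Sigma\le e^{cn}$. Over this class every estimator loses a factor of at least $1+cd/n$. The price of not knowing the covariance is therefore of exact order $d/n$, and uniform efficiency is possible if and only if $d=o(n)$. The restriction on $\tr\Sigma$ is necessary up to the constant in the exponent.
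\end{abstract}

\section{Introduction}

The hyperbolic wrapped normal (HWN) distribution of \citet{nagano} is the image of a Gaussian tangent vector under the exponential map. Its parameters are a location $\mu\in\Hh^d$ and a covariance matrix $\Sigma$. In Euclidean space the sample mean is efficient for every covariance and every dimension. In hyperbolic space the efficient estimating equation for $\mu$ involves $\Sigma^{-1}$, and $d(d+1)/2$ nuisance parameters have to be estimated.

Likelihood theory for this model was developed by \citet{you}, who restricts the eigenvalues of $\Sigma$ to a fixed compact interval, called the shell, and profiles out the covariance. The main result there (Theorem~6.5) is that, for fixed $d$ and $n\to\infty$, the resulting estimator attains the local asymptotic minimax bound $\tr J^{-1}$ under squared geodesic loss, where $J$ is the efficient information. It assumes that the Fisher information is nonsingular and that the scaled losses are uniformly integrable. It gives no rate, and growing dimension is left open.

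This paper determines when, and how closely, the bound $\tr J^{-1}$ can be attained. We make four contributions.

\begin{enumerate}
\item We compute $J$ and determine it up to absolute constants for every $d$ and $\Sigma$. The Fisher information is always nonsingular.
\item For the shell-constrained estimator and $d\le cn$, we prove
\[
\tr J^{-1}\le n\,\E\rho(\hat\mu,\mu)^2\le(1+Cd/n)\tr J^{-1},
\]
together with the corresponding matrix inequality. Uniform integrability is a consequence.
\item We replace the shell by a depth constraint on the location. The same inequalities then hold with absolute constants whenever $\tr\Sigma\le e^{cn}$, with no lower bound on the eigenvalues and no bound on the condition number.
\item We prove lower bounds for all estimators. The quantity $\tr J^{-1}$ is a local minimax bound uniformly in $d$ and $\Sigma$. The excess of order $d/n$ cannot be reduced when $\Sigma$ is unknown, and an exponential bound on $\tr\Sigma$ cannot be dispensed with.
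\end{enumerate}

\paragraph{Related literature.}
To our knowledge, \citet{you} is the only earlier efficiency result for the anisotropic model. \citet{chen} obtains root-$n$ rates, up to logarithms, for radial families on symmetric spaces. \citet{sun} develop asymptotic efficiency theory on parameter manifolds of fixed dimension. \citet{yokota} studies the high-dimensional geometry of radial wrapped Gaussians, but not estimation. Finite-sample bounds for Fr\'echet means are available \citep{brunel}, but the Fr\'echet mean can be inefficient here by a factor of order $d$. The general expansions for profile estimators of \citet{andresen} are governed by the full parameter dimension, which is of order $d^2$ in this model.

Several of our tools are classical. Tukey's halfspace depth is studied by \citet{donoho} and, on metric spaces, by \citet{dai}. The lower bounds use the van Trees inequality \citep{gill} and Le Cam's two-point method. We also use the Cram\'er--Rao argument for equivariant estimators (see \citealp{wahl}, for a group version) and the convexity of weighted log-determinants, familiar from \citet{barthe}.

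\medskip
Section~\ref{sec:model} defines the model and the estimators. Section~\ref{sec:prelim} treats the information, the profile likelihood and the population depth. Section~\ref{sec:upper} states the efficiency theorem and Section~\ref{sec:lower} the lower bounds. All proofs are in the Appendix.

\section{The model and the profile estimators}\label{sec:model}

\subsection{Hyperbolic space and the wrapped normal law}

Let $d\ge2$. We use the Lorentz model $\Hh^d\subset\R^{d+1}$, with Lorentz form $\langle\cdot,\cdot\rangle_L$, origin $o$ and distance $\rho$. Let $\T_\mu(x)\in\R^d$ be $\Log_\mu x$ parallel transported to $o$. Then $X\sim\HWN(\mu,\Sigma)$ means that $Z=\T_\mu(X)\sim N(0,\Sigma)$. Put
\[
\varphi(r)=\log\frac{\sinh r}{r},\qquad a(r)=r\coth r,\qquad b(r)=\frac{a(r)-1}{r^2}.
\]
The density of $X$ is the $N(0,\Sigma)$ density at $\T_\mu(x)$ times $e^{-(d-1)\varphi(\rho(\mu,x))}$. We have $b(r)=\sum_{l\ge1}2/(r^2+l^2\pi^2)$ and $ab=1-a'/r$. The function $b$ is decreasing, $\varphi'=rb$ is increasing, and
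\begin{equation}\label{eq:elem}
\max(1,r)\le a\le\min(1+r,\,1+r^2/3),\qquad \tfrac13\le ab\le1,\qquad 0\le\varphi'<1 .
\end{equation}

For $h\in\R^d$ let $\mathsf X_h=\left(\begin{smallmatrix}0&h^\top\\h&0\end{smallmatrix}\right)$. The translation $\Phi_h=\exp\mathsf X_h$ is an isometry that maps $\HWN(o,\Sigma)$ to $\HWN(\Exp_oh,\Sigma)$. We also use Klein coordinates
\[
\mu_\theta=(1,\theta)/\sqrt{1-|\theta|^2},\qquad|\theta|<1,
\]
in which hyperbolic halfspaces and convex sets are Euclidean ones.

\subsection{Profile likelihood, the shell, and the depth region}

Let $X_1,\dots,X_n$ be independent with law $\HWN(\mu,\Sigma)$, where $n>d$. Write $P_n$ for the empirical average and $S_n(\mu')=P_n[\T_{\mu'}(X)\T_{\mu'}(X)^\top]$. Almost surely the data span $\R^{d+1}$, so $S_n(\mu')$ is positive definite for all $\mu'$. Up to a constant, the normalized negative profile log-likelihood is
\[
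Q_n(\mu')=\tfrac12\log\det S_n(\mu')+(d-1)P_n\varphi(\rho(\mu',X)).
\]
For a shell $\shell=\{\Sigma':\lambda_-I\preceq\Sigma'\preceq\lambda_+I\}$ with $0<\lambda_-<\lambda_+$, define $Q_n^\shell$ by replacing $\log\det S_n(\mu')$ with
\[
\min_{\Sigma'\in\shell}\bigl\{\log\det\Sigma'+\tr(S_n(\mu')\Sigma'^{-1})-d\bigr\}.
\]
Then $Q_n^\shell\ge Q_n$, with equality where $S_n(\mu')\in\shell$. The \emph{shell-constrained estimator} $\hat\mu^\shell$ of \citet{you} minimizes $Q_n^\shell$ over $\Hh^d$.

The depth $\mathsf d_n(\mu')$ is the smallest empirical mass of a closed halfspace containing $\mu'$. For $0<\delta<1$ the region
\[
\mathcal D_n=\{\mu':\mathsf d_n(\mu')\ge(1-\delta)\max\mathsf d_n\}
\]
is nonempty, compact and convex, and lies in the convex hull of the data. The \emph{depth-localized estimator} $\hat\mu^\delta$ minimizes $Q_n$ over $\mathcal D_n$. It uses no information about $\Sigma$.

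In both cases we break ties by keeping the minimizers closest to $X_1$, then among these the ones closest to $X_2$, and so on. Since the data span $\R^{d+1}$, one point remains. Both estimators are thus equivariant under all isometries.

\section{Analytic preliminaries}\label{sec:prelim}

By applying an isometry we may assume that $\mu=o$ and that $\Sigma$ is diagonal, and we do so in this section and in the proofs. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. An event holds \emph{with high probability} if its complement has probability at most $C_kn^{-k}$ for every $k$.

\subsection{The efficient score and information}

Write $Z=\Sigma^{1/2}g$ with $g\sim N(0,I)$, let $r=|Z|$, and abbreviate $a=a(r)$, $b=b(r)$. Define
\[
V=bZ,\qquad \kappa^2=\E a^2,\qquad \alpha=a/\kappa,\qquad B=\Sigma^{1/2}/\kappa,\qquad D^2=\E[VV^\top].
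\]
The matrices $B$ and $D$ are diagonal, and we write $B_j,D_j$ for their entries. By \eqref{eq:elem},
\begin{equation}\label{eq:basic}
|V|\le1,\qquad \tr B^2\le1,\qquad\tr D^2\le1,\qquad \alpha\le1+|Bg|,\qquad \alpha V=ab\,Bg .
\end{equation}

\begin{proposition}[Efficient information]\label{prop:info}
For every $d\ge2$ and every positive definite $\Sigma$, the Fisher information for $(\mu,\Sigma)$ is nonsingular. The efficient score and information for the location are
\[
\score=a\Sigma^{-1}Z-b\,(Z^\top\Sigma^{-1}Z-d+1)Z=\alpha B^{-1}g-(|g|^2-d+1)V,\qquad J=\E[\score\score^\top].
\]
The matrix $J$ is diagonal, and
\begin{equation}\label{eq:J}
c(B_j^{-2}+dD_j^2)\le J_j\le C(B_j^{-2}+dD_j^2),\qquad D_j\ge cB_j .
\end{equation}
In particular, $J_j\ge c\sqrt d$, $J_jB_j^2\le Cd$ and $\tr J^{-1}\le C$.
\end{proposition}

The term $dD_j^2$ comes from curvature: moving the location in one direction rescales all transverse coordinates. For $\Sigma=\diag(1,\varepsilon^2,\dots,\varepsilon^2)$ and $\varepsilon\to0$, it makes $\tr J^{-1}$ of order $1/d$. The sandwich formula for the Fr\'echet mean \citep{bp} gives a scaled asymptotic risk tending to $1$ in the same limit.

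\subsection{The profile likelihood in Klein coordinates}

For $|\theta|<1$ put $t=\rho(o,\mu_\theta)$ and
\[
\xi=B^{-1}\theta,\qquad y=g-\alpha\xi,\qquad F=\varphi(r)-\varphi(\rho(\mu_\theta,X))+\log\cosh t,\qquad M=P_n[e^{2F}yy^\top].
\]
The next identity expresses the profile likelihood through whitened data. It is the reason that the condition number of $\Sigma$ plays no role.

\begin{lemma}[Whitened profile likelihood]\label{lem:klein}
There is a deterministic matrix $U_\theta$, with singular values $1$ (once) and $1/\cosh t$ ($d-1$ times), such that $\T_{\mu_\theta}(X)=e^FU_\theta\Sigma^{1/2}y$. Hence $Q_n(\mu_\theta)$ equals
\[
L(\theta)=\tfrac12\log\det M-(d-1)P_nF
\]
plus a term that does not depend on $\theta$.
\end{lemma}

\subsection{Population depth}

Let $\mathsf d(\theta)$ be the smallest probability of a closed halfspace containing $\mu_\theta$. It controls the whitened displacement $\xi$ uniformly in $\Sigma$.

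\begin{lemma}[Uniform identification by depth]\label{lem:depth}
For all $|\theta|<1$,
\[
\tfrac12-C|\xi|^{1/2}\le\mathsf d(\theta)\le\tfrac12-c\min(|\xi|,1).
\]
\end{lemma}

\section{Localization and finite-sample efficiency}\label{sec:upper}

Let $\bar u=J^{-1}P_n\score$, so that $n\E[\bar u\bar u^\top]=J^{-1}$. The main technical step shows that each nearby stationary point of the profile likelihood is close to $\bar u$ in every coordinate. A bound in the norm defined by $J$ would not suffice, because one coordinate may carry most of the geodesic risk.

\begin{proposition}[Stationary points]\label{prop:local}
There is an absolute constant $\eta_0\in(0,1/2)$ with the following property. Let $0<\eta\le\eta_0$ and $d\le cn$, with constants depending only on $\eta$. There are random variables $W_j$ with $\E W_j^2\le Cd/n^2$ such that, with high probability, every $\theta$ with $|\xi|\le\eta_0$ satisfies:
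\begin{enumerate}[label=(\alph*)]
\item if $\theta^\top\nabla L(\theta)\le0$, then $|\xi|<\eta$;
\item if $\nabla L(\theta)=0$, then $J_j^{1/2}\,|(\Log_o\mu_\theta-\bar u)_j|\le W_j$ for all $j$.
\end{enumerate}
\end{proposition}

Combining this with a localization of each estimator gives our main result.

\begin{theorem}[Finite-sample efficiency]\label{thm:main}
There is an absolute constant $\delta_0>0$ for which the following holds. Let $\mu\in\Hh^d$ and $2\le d\le cn$, and consider either of two cases.
\begin{enumerate}[label=(\roman*)]
\item $\hat\mu=\hat\mu^\delta$ with $0<\delta\le\delta_0$, and $\Sigma$ is any positive definite matrix with $\tr\Sigma\le e^{cn}$. Here $c,C$ depend only on $\delta$.
\item $\hat\mu=\hat\mu^\shell$, and the spectrum of $\Sigma$ lies in a compact subinterval of $(\lambda_-,\lambda_+)$. Here $c,C$ depend only on $\lambda_\pm$ and the subinterval.
\end{enumerate}
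Then $\hat u=\T_\mu(\hat\mu)$ satisfies
\begin{gather}
n\,\E[(\hat u-\bar u)(\hat u-\bar u)^\top]\preceq C\frac dn\,J^{-1},\label{eq:bahadur}\\
J^{-1}\preceq n\,\E[\hat u\hat u^\top]\preceq\Bigl(1+C\frac dn\Bigr)J^{-1}.\label{eq:loewner}
\end{gather}
In particular, $\tr J^{-1}\le n\,\E\rho(\hat\mu,\mu)^2\le(1+Cd/n)\tr J^{-1}$.
\end{theorem}

\begin{corollary}[Uniform integrability and normality]\label{cor:ui}
The uniform-integrability condition of \citet[Assumption~6.4]{you} holds whenever the true covariance is interior to the shell. Moreover, in either case of Theorem~\ref{thm:main}, if $d/n\to0$ then $\sqrt n\,w^\top J^{1/2}\hat u\Rightarrow N(0,1)$ along every sequence of admissible parameters and unit vectors $w$.
\end{corollary}

Together with Proposition~\ref{prop:info}, this shows that Theorem~6.5 of \citet{you} needs no hypothesis beyond an interior covariance.

\section{Minimax lower bounds}\label{sec:lower}

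\subsection{A dimension-free local bound}

The H\'ajek--Le Cam theorem concerns a fixed model. We first check that $\tr J^{-1}$ remains the correct benchmark when $d$ and $\Sigma$ vary with $n$.

\begin{theorem}[Local minimax bound]\label{thm:local-lower}
Let $d\ge2$, $\Sigma\succ0$ and $1\le K\le\sqrt n$. Write $\E_h$ for expectation under $\HWN(\Exp_oh,\Sigma)$. Every estimator $\tilde\mu$, even one that knows $\Sigma$, satisfies
\[
\sup_{|h|^2\le K^2\tr J^{-1}/n}n\,\E_h\rho(\tilde\mu,\Exp_oh)^2\ge\frac{\tr J^{-1}}{1+\pi^2/K^2+CK^2/n}.
\]
\end{theorem}

By isometry invariance there is such a bound around every location. Both estimators are therefore locally asymptotically minimax, uniformly over the classes in Theorem~\ref{thm:main}, as $d/n\to0$.

\subsection{The price of an unknown covariance}

Define the best uniform ratio of risk to the information bound by
\[
\mathcal M_{n,d}(\tau)=\inf_{\tilde\mu}\ \sup_{\mu\in\Hh^d,\ \Sigma\succ0,\ \tr\Sigma\le\tau}\ \frac{n\,\E\rho(\tilde\mu,\mu)^2}{\tr J(\Sigma)^{-1}} .
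\]

\begin{theorem}[Exact order of the excess risk]\label{thm:price}
For all $n\ge1$, $d\ge2$ and $\tau\ge2$,
\[
\mathcal M_{n,d}(\tau)\ge\max\Bigl\{1+c\,\frac dn,\ \frac{c\,\tau e^{-5n}}{d^2}\Bigr\}.
\]
Consequently, if $d\le cn$ and $2\le\tau\le e^{cn}$, then
\[
1+c\,\frac dn\le\mathcal M_{n,d}(\tau)\le1+C\,\frac dn ,
\]
and the upper bound is achieved by $\hat\mu^{\delta_0}$.
\end{theorem}

For $\tau$ in this range, $\mathcal M_{n,d}(\tau)\to1$ if and only if $d/n\to0$. For $\tau=e^{6n}$ and $d\le n$ the ratio tends to infinity.

\section{Conclusion}

Profile likelihood attains the information bound for the HWN location up to a relative error of order $d/n$. With depth localization this holds uniformly over covariances of arbitrary shape and of size up to exponential in $n$, and no estimator improves on that order.

Three limitations remain. The constants are not optimized. The lower bound $1+cd/n$ uses ill-conditioned covariances, so it does not show that $d/n$ is the optimal excess on a fixed shell. Finally, halfspace depth is expensive to compute in high dimension, and we do not give a polynomial-time estimator with the same uniform guarantee.

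\appendix
\section{Proofs}

We write $P$ for the expectation of one observation and $\|\psi\|_n^2=P_n\psi^2$. Matrix norms are operator norms unless marked $F$ for Frobenius. We set $\epsilon=\sqrt{d/n}$. The notation $Y\prec s$ means that $\|Y\|_{L^k}\le C_ks$ for every $k$. By the inequalities of H\"older and Minkowski, such bounds can be multiplied and added.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:info}}.

\smallskip
\noindent\emph{Step 1: the score.}
In the coordinate $z=\Log_ox$, the flow $s\mapsto\Phi_{se_j}$ has velocity
\begin{equation}\label{eq:field}
\mathsf v_j(z)=a(|z|)e_j-b(|z|)z_jz,\qquad \dv\mathsf v_j=-(d-1)b(|z|)z_j .
\end{equation}
If $\phi$ is the $N(0,\Sigma)$ density, the score of this flow is $-\dv(\phi\mathsf v_j)/\phi=\score_j$. At a general $\mu$, moving the location also rotates the frame transported from $o$. This adds to $\score_j$ a covariance score, that is, a function $g^\top Ag-\tr A$ with $A$ symmetric. These functions are even and vanish only for $A=0$, while $\score$ is odd. So $J$ is the Schur complement of the nuisance block, and the full information is nonsingular if $J$ is. Coordinate reflections show that $J$ is diagonal.

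\smallskip
\noindent\emph{Step 2: a lower bound for $\alpha$.}
Let $\tau=\tr\Sigma$, let $w$ be a unit vector with $w^\top\Sigma w\le\tau/2$, and put $g'=g-(w^\top g)w$. Regarding $\alpha$ as a function of $g$, we claim that
\begin{equation}\label{eq:slab}
\Prob\bigl\{\alpha(g'+sw)\ge\tfrac13\text{ for all }s\ge0\bigr\}\ge c .
\end{equation}
Indeed, $\E|\Sigma^{1/2}g'|^2\ge\tau/2$. By the Paley--Zygmund inequality and symmetry, with probability at least $c$ both $|\Sigma^{1/2}g'|^2\ge\tau/4$ and $w^\top\Sigma g'\ge0$. On the whole ray we then have $a\ge\max(1,\sqrt\tau/2)\ge(1+\sqrt\tau)/3\ge\kappa/3$.

\smallskip
\noindent\emph{Step 3: the size of $J_j$.}
Take $w=(e_j+e_l)/\sqrt2$ with $l\ne j$. In the coordinate $g$, the field \eqref{eq:field} is $\alpha e_j/B_j-V_jg$, and its second term is tangent to $w^\perp$. The divergence theorem and \eqref{eq:slab} give
\[
J_j^{1/2}\ge\E[\score_j\mathbf 1\{w^\top g>0\}]=\frac{w_j}{\sqrt{2\pi}\,B_j}\,\E\alpha(g')\ge\frac c{B_j}.
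\]
Let $V^\sharp$ be the value of $V$ at $\sqrt d\,g/|g|$. It is independent of $|g|$. Since $rb$ increases and $b$ decreases,
\begin{equation}\label{eq:polar}
\min(1,|g|^2/d)\,(V_j^\sharp)^2\le V_j^2\le\max(1,|g|^2/d)\,(V^\sharp_j)^2 .
\end{equation}
Thus $\E(V_j^\sharp)^2\asymp D_j^2$ and $\E[(|g|^2-d+1)^2V_j^2]\asymp dD_j^2$. Also $\E[\alpha^2g_j^2]\le C$ by \eqref{eq:basic}. Hence
\[
c\sqrt dD_j-C/B_j\le J_j^{1/2}\le C\sqrt dD_j+C/B_j .
\]
With $J_j^{1/2}\ge c/B_j$ this gives the first part of \eqref{eq:J}. The second follows from $B_j/3\le\E[\alpha V_jg_j]\le CD_j$. The remaining claims follow from \eqref{eq:J} and \eqref{eq:basic}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:klein}}.
Let $\mathsf Px=x+\langle\mu_\theta,x\rangle_L\mu_\theta$. We have $X=e^{\varphi(r)}(a,Z)$, $\Log_{\mu_\theta}X=e^{-\varphi(\rho(\mu_\theta,X))}\mathsf PX$ and $\mathsf P(1,\theta)=0$. Since $Z-a\theta=\Sigma^{1/2}y$,
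\[
\Log_{\mu_\theta}X=e^F\,\mathsf P(0,\Sigma^{1/2}y)/\cosh t .
\]
The squared length of $\mathsf P(0,z)$ is $|z|^2+\cosh^2t\,(\theta^\top z)^2$, and $|\theta|=\tanh t$. This gives the singular values. The formula for $L$ follows from $S_n(\mu_\theta)=U_\theta\Sigma^{1/2}M\Sigma^{1/2}U_\theta^\top$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:depth}}.
The Klein coordinate of $X$ is $Z/a=\theta+By/\alpha$. Therefore
\[
\mathsf d(\theta)=\inf_{|w|=1}\Prob\{w^\top g\ge\alpha\,w^\top\xi\}.
\]
The lower bound follows from
\[
\Prob\{0\le w^\top g<\alpha|\xi|\}\le\Prob\{|w^\top g|\le|\xi|^{1/2}\}+\Prob\{\alpha\ge|\xi|^{-1/2}\}\le C|\xi|^{1/2}.
\]
For the upper bound let $\xi\ne0$ and choose a unit vector $w'\perp\xi$. The two vectors $(\xi/|\xi|\pm w')/\sqrt2$ are orthonormal, so one of them, $w$, satisfies $w^\top\Sigma w\le\tr\Sigma/2$. By \eqref{eq:slab} and the independence of $g'$ and $w^\top g$, we get $\Prob\{0\le w^\top g<\alpha|\xi|/\sqrt2\}\ge c\min(|\xi|,1)$.

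\medskip
\noindent\textbf{Preparation for Proposition~\ref{prop:local}}.
Put $s_\theta=\log\cosh\rho(\mu_\theta,X)$. Then
\begin{equation}\label{eq:stheta}
s_\theta=s_0+\log(1-\theta^\top Z/a)-\tfrac12\log(1-|\theta|^2).
\end{equation}
The derivative of $s\mapsto\varphi(\arcosh e^s)$ is $f(s)=(ab)(\arcosh e^s)\in[1/3,1]$. The first two derivatives of $f$ are bounded on $[0,\infty)$. Near $0$ this holds because $ab$ and $\log\cosh$ are analytic in $r^2$, and near infinity because $ab=\coth^2r-(\coth r)/r$. Differentiating $F$ and using $Z/a=V/f(s_0)$, we obtain for $|\theta|\le1/2$
\begin{equation}\label{eq:gradF}
\begin{split}
\nabla F&=\frac{f(s_\theta)}{f(s_0)(1-\theta^\top Z/a)}V+\frac{1-f(s_\theta)}{1-|\theta|^2}\theta\\
&=\bigl(1+\beta V^\top\theta+O(|\theta|^2)\bigr)V+\bigl(1-ab+O(|\theta|)\bigr)\theta .
\end{split}
\end{equation}
Here $\beta=(1-f'(s_0)/f(s_0))/f(s_0)$ is a bounded function of $r$, and the $O$ terms are scalars with absolute constants. In particular $F=V^\top\theta+O(|\theta|^2)$.

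Define $\varkappa=2(|g|^2-d)+(|g|^2-d+1)\beta$, $\varkappa'=(|g|^2-d+1)(1-ab)$, and the diagonal matrices
\[
\Gamma=\E[ab\,gg^\top],\qquad H=2dD^2+\E[\varkappa VV^\top]+\E[\varkappa']I .
\]
Then $I/3\preceq\Gamma\preceq I$ and $|H_j|\le2dD_j^2+C\sqrt d$. By Lemma~\ref{lem:klein}, $\frac12e^{2F}|y|^2-(d-1)F$ is the negative log-density of $\HWN(\mu_\theta,U_\theta\Sigma U_\theta^\top)$, up to a term free of $\theta$. Its gradient at $0$ is $-\score$. We may differentiate the density under the integral, because $e^{2F}|y|^2\ge|g|^2/2-C$ for small $\xi$. Computing the expected Hessian from \eqref{eq:gradF} and \eqref{eq:basic}, the information identity gives
\begin{equation}\label{eq:infoid}
J=B^{-2}+H-4\Gamma .
\end{equation}

Next we introduce the sample quantities at $\theta=0$:
\begin{gather*}
G=P_n[gg^\top],\qquad p=P_n[\alpha g],\qquad G^+=P_n[(\alpha,g)(\alpha,g)^\top],\qquad R_n=(P_n-P)[VV^\top],\\
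q=g^\top G^{-1}g,\qquad \Pi_{il}=g_i^\top G^{-1}g_l/n,\qquad \Omega_n=\sum_{i\ne l}\Pi_{il}^2V(g_i)V(g_l)^\top,\\
\bar v=P_n[(|g|^2-d+1)V],\qquad \check v=P_n[(q-|g|^2)V],\qquad\bar\zeta=J^{1/2}\bar u=J^{-1/2}(B^{-1}p-\bar v).
\end{gather*}
The $n\times n$ matrix $\Pi$ is a uniformly random orthogonal projection of rank $d$. We collect the errors in
\begin{align*}
\gamma={}&\epsilon+\|G^+-I\|+\|P_n[ab\,gg^\top]-\Gamma\|+|\bar\zeta|+d^{3/4}\|J^{-1/2}R_n\|_F+d^{-1/2}\bigl\|q-|g|^2\bigr\|_n\\
&+d^{-1/4}\bigl(\|\Omega_n\|_F+\|(P_n-P)[\varkappa VV^\top]\|_F+|(P_n-P)\varkappa'|\bigr),
\end{align*}
and put $\mathcal E_s=\{\gamma\le s,\ P_n(|g|^2-d)^4\le40d^2\}$.

\begin{lemma}[Stochastic bounds]\label{lem:stoch}
For each $s>0$ there is $c>0$ such that $\mathcal E_s$ holds with high probability when $d\le cn$. Moreover, for $n\ge2d$,
\begin{gather*}
\gamma+|\bar v|+dJ_j^{-1/2}|R_ne_j|\prec\epsilon,\qquad |\bar\zeta_j|+|p_j|+|D(G-I)e_j|+\|R_n\|_F\prec n^{-1/2},\\
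|\check v|+\|(g^\top G^{-1}p)^2\|_n\prec\epsilon^2,\qquad \E\check v_j^2\le CJ_jd/n^2 .
\end{gather*}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:stoch}}.

\smallskip
\noindent\emph{Step 1: independent sums.}
For a Hilbert-space-valued function $A$ and $k\ge4$, Rosenthal's inequality \citep{pinelis} gives
\begin{equation}\label{eq:ros}
\|(P_n-P)A\|_{L^k}\le C_k\bigl(n^{-1/2}\|A\|_{L^2}+n^{-3/4}\|A\|_{L^k}\bigr).
\end{equation}
The summand of $\bar\zeta_j$ has $L^2$ norm $1$ and is $\prec d^{1/4}$. The summand $dJ_j^{-1/2}V_jV$ has $L^2$ norm at most $C\sqrt d$ and is bounded by $Cd^{3/4}$. The summands of $p_j$, $DGe_j$ and $R_n$ are $\prec1$. The summands of $\bar v$, $\bar\zeta$ and $d^{3/4}J^{-1/2}R_n$, as well as $\varkappa VV^\top$ and $\varkappa'$, are $\prec\sqrt d$. This gives the moment bounds for all these averages. It also shows that the fourth-moment condition in $\mathcal E_s$ holds with high probability, since $\E(|g|^2-d)^4\le36d^2$.

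The vectors $(\alpha,g)$ and $\sqrt{ab}\,\Gamma^{-1/2}g$ are isotropic and sub-Gaussian with absolute constants. So the two operator norms in $\gamma$ are at most $C(\sqrt{(d+u)/n}+(d+u)/n)$ with probability $1-Ce^{-u}$, for every $u>0$ \citep[Section~4.6]{vershynin}.

The Fuk--Nagaev inequality \citep[Theorem~4]{einmahl} implies, for $k>2$ and $\sigma_A^2=\sup_{|w|=1}\E\langle w,A\rangle^2$,
\[
\Prob\bigl\{|(P_n-P)A|\ge2\E|(P_n-P)A|+u\bigr\}\le e^{-nu^2/(3\sigma_A^2)}+C_kn\,\E|A|^k/(nu)^k .
\]
For $A=J^{-1/2}\score$ we have $\sigma_A^2=1$. For $A=d^{3/4}J^{-1/2}VV^\top$ we have $\sigma_A^2\le d^{3/2}\|J^{-1}D^2\|\le C\sqrt d$. For fixed $u$, the two corresponding terms of $\gamma$ are thus at most $C\epsilon+u$ with high probability.

\smallskip
\noindent\emph{Step 2: leverages.}
By the Sherman--Morrison formula and the law of inverse Wishart forms, $\Pi_{11}=|g_1|^2/(|g_1|^2+\chi)$, where $\chi\sim\chi^2_{n-d}$ is independent of $g_1$. So $\Pi_{11}$ has the law $\mathrm{Beta}(d/2,(n-d)/2)$, and
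\begin{equation}\label{eq:lev}
\Pi_{11}\prec d/n,\qquad q(g_1)-|g_1|^2=\Pi_{11}(n-|g_1|^2-\chi)\prec d/\sqrt n .
\end{equation}
The last variable is independent of $g_1/|g_1|$. The vector $(\Pi_{1l})_{l\ge2}$ is spherically symmetric with squared length at most $\Pi_{11}$, so $\Pi_{12}\prec\sqrt d/n$.

By \eqref{eq:lev}, $d^{-1/2}\|q-|g|^2\|_n\prec\epsilon$. We claim that it is at most $C\epsilon+u$ with high probability, for fixed $u>0$. If $d\le\sqrt n$, this follows from Markov's inequality. Otherwise let $\mathbf g$ be the $n\times d$ matrix with rows $g_i^\top$. The values of $q-|g|^2$ form the diagonal of $\mathbf g(G^{-1}-I)\mathbf g^\top$. On $\{\|G-I\|\le1/2\}$ this matrix is a $C\sqrt n$-Lipschitz function of $\mathbf g$ in Frobenius norms, so $\|q-|g|^2\|_n$ is $C$-Lipschitz there. A Lipschitz extension has median at most $Cd/\sqrt n$. Gaussian concentration bounds the failure probability by $Ce^{-cdu^2}+Ce^{-cn}$.

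\smallskip
\noindent\emph{Step 3: sign symmetry.}
Replace $g_i$ by $\iota_ig_i$, with independent random signs $\iota_i$. This preserves the law of the sample, the matrix $G$, and the values of $\alpha$ and $q$. It multiplies $V(g_i)$ by $\iota_i$ and $\Pi_{il}$ by $\iota_i\iota_l$. The $L^k$ norm of a Hilbert-space-valued Rademacher chaos of order at most two is at most $C_k$ times its $L^2$ norm \citep[Chapter~3]{dlp}. Applying this conditionally on the sample and using Step~2, we get
\begin{gather*}
|\check v|\prec n^{-1/2}\cdot d/\sqrt n=\epsilon^2,\qquad \|\Omega_n\|_F\prec n(\sqrt d/n)^2=\epsilon^2,\\
g_i^\top G^{-1}p=\sum_l\Pi_{il}\,\alpha(g_l)\prec d/n+\sqrt n\cdot\sqrt d/n\le2\epsilon .
\end{gather*}
Sign symmetry, \eqref{eq:polar} and \eqref{eq:lev} also give
\[
\E\check v_j^2=n^{-1}\E[(q(g_1)-|g_1|^2)^2V_j(g_1)^2]\le Cd^2D_j^2/n^2\le CJ_jd/n^2 .
\]
Finally, the second line of $\gamma$ is $\prec d^{-1/4}\epsilon\le n^{-1/4}$. It is therefore smaller than any fixed constant with high probability. This completes the proof.

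\medskip
We now expand the gradient of $L$. Put
\[
m=P_n[e^{2F}\alpha y],\qquad \nu=M^{-1}m,\qquad q_\theta=e^{2F}y^\top M^{-1}y,\qquad v=P_n[(q_\theta-d+1)\nabla F].
\]
Differentiation gives
\begin{equation}\label{eq:gradL}
\nabla L=v-B^{-1}\nu .
\end{equation}
Let $\zeta=J^{1/2}\theta$ and $\Delta=\gamma+|\xi|$. By \eqref{eq:J} and $|\theta|^2\le|\xi||B\theta|$,
\begin{equation}\label{eq:norms}
|\theta|\le|\xi|\le C|\zeta|,\qquad d^{1/4}|\theta|\le C|\zeta|,\qquad \sqrt d\,|\theta|^2\le C|\xi||\zeta|,\qquad\sqrt d\,|J^{-1/2}\theta|\le C|\xi| .
\end{equation}
Define the norm $\|z\|_*=\max(|J^{-1/2}z|,\,d^{-1/2}|z|)$. It satisfies $\|z\|_*\le Cd^{-1/4}|z|$.

\begin{lemma}[Deterministic expansion]\label{lem:exp}
Let $\eta_0$ be a small absolute constant. On $\mathcal E_{\eta_0}$, for $|\xi|\le\eta_0$, we have $\|M-I\|+|\nu|\le C\Delta$ and
\begin{align}
\nu&=(1+\lambda')p-(1+\lambda'')\xi+2\Gamma B\theta+\rem',&\rem'&=-(G-I)\nu+O(\Delta|\theta|),\label{eq:nu}\\
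v&=\bar v+(H-2\Gamma+\Lambda)\theta+\rem,&\rem&=\check v+2d(1-d/n)R_n\theta+\rem_0 .\label{eq:v}
\end{align}
Here $\Lambda=\lambda I-2(d^2/n)D^2$, the scalars satisfy $|\lambda'|+|\lambda''|\le C\Delta$ and $|\lambda|\le C\sqrt d(\gamma+|\zeta|)$, and
\begin{equation}\label{eq:r0}
\|\rem_0\|_*\le C\Bigl(\gamma|\theta|+\sqrt d|\theta|^2+\frac{\Delta^2}{\sqrt d}+\frac{|\nu|^2}{d^{1/4}}+\min\Bigl\{\frac{\gamma^2}{d^{1/4}},\frac{\|(g^\top G^{-1}p)^2\|_n}{\sqrt d}\Bigr\}\Bigr).
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:exp}}.
Since $d\|J^{-1/2}R_nJ^{-1/2}\|\le C\gamma$, we have $dP_n[VV^\top]\preceq CJ$. With \eqref{eq:basic} and the Cauchy--Schwarz inequality this gives, for every scalar function $\psi$,
\begin{equation}\label{eq:star}
\|P_n[\psi V]\|_*+\|P_n[\alpha\psi V]\|_*\le Cd^{-1/2}\|\psi\|_n,\qquad\|P_n[\psi V]\|_*\le Cd^{-1/4}P_n|\psi| .
\end{equation}
We also use $q\le\min(n,2|g|^2)$ and $\||g|^2\|_n\le Cd$.

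\smallskip
\noindent\emph{Step 1: the expansion of $\nu$.}
Write
\[
G_\theta^+=P_n[e^{2F}(\alpha,g)(\alpha,g)^\top]=\begin{pmatrix}A_\theta&p_\theta^\top\\p_\theta&G_\theta\end{pmatrix}.
\]
Since $|F|\le C|\theta|$, we have $\|G_\theta^+-G^+\|\le C|\theta|$. Also $m=p_\theta-A_\theta\xi$ and $M=G_\theta-p_\theta\xi^\top-\xi m^\top$. Hence $\|M-I\|$, $|p_\theta|$, $|m|$ and $|\nu|$ are $O(\Delta)$. The equation $M\nu=m$ reads
\[
\nu=(1+\xi^\top\nu)p_\theta-(A_\theta-m^\top\nu)\xi-(G_\theta-I)\nu .
\]
Moreover $p_\theta=p+2P_n[ab\,gg^\top]B\theta+O(|\theta|^2)=p+2\Gamma B\theta+O(\Delta|\theta|)$. This proves \eqref{eq:nu}.

\smallskip
\noindent\emph{Step 2: the expansion of $q_\theta$.}
Put $q^\circ=e^{2F}g^\top G_\theta^{-1}g$, $\nu^\circ=G_\theta^{-1}p_\theta$, $\sigma_\circ^2=A_\theta-p_\theta^\top\nu^\circ$ and $\sigma^2=A_\theta-m^\top\nu$. The vectors $e^F(\alpha,g)$ and $e^F(\alpha,y)$ differ by a fixed invertible linear map, so they have the same leverages. Computing both by block inversion gives
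\[
q_\theta-q^\circ=e^{2F}\left\{\frac{(\alpha-g^\top\nu^\circ)^2}{\sigma_\circ^2}-\frac{(\alpha(1+\xi^\top\nu)-g^\top\nu)^2}{\sigma^2}\right\}.
\]
Both denominators equal $A_\theta+O(\Delta^2)$. Also $\nu^\circ-\nu=\xi+O(\Delta^2)$ and $\nu^\circ=G^{-1}p+O(|\theta|)$.

Next, $G_\theta=G+2P_n[(V^\top\theta)gg^\top]+O(|\theta|^2)$. Therefore $q^\circ=q+\dot q+O(|\theta|^2|g|^2)$, where
\[
\dot q(g_i)=2n\sum_l\Pi_{il}^2\,(V(g_i)-V(g_l))^\top\theta,\qquad|\dot q|\le4q|\theta| .
\]
Here we used $n\sum_l\Pi_{il}^2=q(g_i)$. Combining these facts,
\begin{equation}\label{eq:q}
q_\theta=q+\dot q-2\alpha g^\top\xi+\alpha\psi_1+O\bigl(|\theta|^2|g|^2+(g^\top G^{-1}p)^2+(g^\top\nu)^2\bigr).
\end{equation}
The function $\psi_1$ is a sum of terms $O(\Delta^2\alpha)$, $O(|\theta||g^\top\xi|)$ and $O(|g^\top z|)$, for a single vector $z=O(\Delta^2)$. Thus $\|\psi_1\|_n\le C\Delta^2$.

\smallskip
\noindent\emph{Step 3: the part of $v$ along $\theta$.}
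The second term of \eqref{eq:gradF} contributes $(\E\varkappa'+\lambda)\theta$ to $v$, where
\[
\lambda=(P_n-P)\varkappa'+P_n[(q_\theta-|g|^2)(1-ab)]+O\bigl(|\theta|\,P_n|q_\theta-d+1|\bigr).
\]
We have $P_n|\dot q|\le4P_n[q|V^\top\theta|]\le C\sqrt d|\zeta|$. By \eqref{eq:q} and \eqref{eq:norms}, it follows that $P_n\bigl|q_\theta-|g|^2\bigr|\le C\sqrt d(\gamma+|\zeta|)$. Since $P_n\bigl||g|^2-d+1\bigr|\le C\sqrt d$, the bound on $\lambda$ follows.

\smallskip
\noindent\emph{Step 4: the rest of $v$.}
Multiply $q_\theta-d+1$ by $1+\beta V^\top\theta+O(|\theta|^2)$ and use \eqref{eq:q}. The first term of \eqref{eq:gradF} then contributes
\begin{equation}\label{eq:vmain}
\bar v+\check v+P_n[(q-d+1)\beta VV^\top]\theta+P_n[\dot qV]-2P_n[\alpha Vg^\top]\xi
\end{equation}
plus $P_n[\psi V]$. Here $\psi$ has the same form as the last two terms of \eqref{eq:q}, with $|g|^2$ replaced by $|g|^2+d$. By \eqref{eq:star}, $P_n[\psi V]$ obeys the bound \eqref{eq:r0}.

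The last term of \eqref{eq:vmain} equals $-2BP_n[ab\,gg^\top]\xi$. It differs from $-2\Gamma\theta$ by at most $Cd^{-1/2}\Delta^2$ in $\|\cdot\|_*$. Furthermore,
\begin{gather*}
P_n[\dot qV]=2P_n[(q-q^2/n)VV^\top]\theta-2\Omega_n\theta,\\
(q-d+1)\beta+2q-2q^2/n=2d(1-d/n)+\varkappa+\psi_2,
\end{gather*}
where $\psi_2=(2+\beta)(q-|g|^2)-2(q^2-d^2)/n$. Since
\[
|q^2-d^2|/n\le2\bigl|q-|g|^2\bigr|+\bigl||g|^2-d\bigr|(2|g|^2+d)/n,
\]
we have $\|\psi_2\|_n\le C\sqrt d\,\gamma$. So $P_n[\psi_2VV^\top]\theta$, $\Omega_n\theta$ and $(P_n-P)[\varkappa VV^\top]\theta$ are each at most $C\gamma|\theta|$ in $\|\cdot\|_*$. The terms that remain, together with Step~3, are those displayed in \eqref{eq:v}.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:local}}.
We work on $\mathcal E_s$ with $s\le\eta_0$. Equations \eqref{eq:infoid}, \eqref{eq:gradL}, \eqref{eq:nu} and \eqref{eq:v} give
\begin{equation}\label{eq:master}
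J^{-1/2}\nabla L=\zeta-\bar\zeta+J^{-1/2}(\Lambda\theta+\rem)-J^{-1/2}B^{-1}(\lambda'p-\lambda''\xi+\rem').
\end{equation}

\smallskip
\noindent\emph{Step 1: a bound in the information norm.}
By \eqref{eq:norms}, \eqref{eq:r0} and \eqref{eq:star},
\[
|J^{-1/2}\Lambda\theta|\le C(\gamma+|\zeta|)|\xi|+C\epsilon^2|\zeta|,\qquad|J^{-1/2}\rem|\le C(\gamma+\Delta|\zeta|+\Delta^2).
\]
The last term of \eqref{eq:master} is $O(\Delta^2)$. Hence $|J^{-1/2}\nabla L-\zeta|\le C\gamma+C\eta_0|\zeta|$. For small $\eta_0$, the inequality $\theta^\top\nabla L\le0$ therefore implies $|\zeta|\le C\gamma$. Choosing $s$ small in terms of $\eta$ proves (a).

\smallskip
\noindent\emph{Step 2: coordinatewise inequalities.}
Now let $\nabla L=0$, so that $\nu=Bv$. By Step~1, $|\zeta|+\Delta\le C\gamma$, and so $|\Lambda_j|\le C\gamma J_j$. Put
\[
\omega_j=|\bar\zeta_j|+|p_j|,\qquad\varrho_j=J_j^{-1/2}|\rem_j|+|\rem'_j| .
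\]
All matrices displayed in \eqref{eq:master} are diagonal. Using also \eqref{eq:nu}, we obtain
\begin{equation}\label{eq:coord}
|\zeta_j-\bar\zeta_j|\le C(\gamma\omega_j+\varrho_j),\qquad|\zeta_j|+|\nu_j|\le C(\omega_j+\varrho_j).
\end{equation}
Call $j$ \emph{small} if $D_j\le d^{-1/4}$. For small $j$, \eqref{eq:J} gives $B_j\le CJ_j^{-1/2}\le Cd^{-1/4}$, and \eqref{eq:v} gives
\begin{equation}\label{eq:small}
|\nu_j|=B_j|v_j|\le B_j\bigl(|\bar v_j|+C\sqrt d|\theta_j|+|\rem_j|\bigr).
\end{equation}

\smallskip
\noindent\emph{Step 3: Euclidean bounds.}
Let $T=d^{1/4}|\theta|+|\nu|$. Since $J_j^{-1/2}\le C\min(D_j,d^{-1/4})$, \eqref{eq:coord} gives $|\theta|\le C|D\omega|+Cd^{-1/4}|\varrho|$. We bound $\nu_j$ by \eqref{eq:small} for small $j$, and by \eqref{eq:coord} with $1\le d^{1/4}D_j$ otherwise. This yields
\[
T\le C\bigl(d^{1/4}|D\omega|+d^{-1/4}|\bar v|+|\varrho|\bigr).
\]
In the other direction, $d|J^{-1/2}R_n\theta|\le\gamma d^{1/4}|\theta|$, $\sqrt d|\theta|^2\le C\gamma d^{1/4}|\theta|$ and $|\rem'|\le C\gamma T$. So Lemma~\ref{lem:exp} gives
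\[
|\varrho|\le C\gamma T+Cd^{-1/4}(\gamma^2+|\check v|).
\]
Since $\gamma\le\eta_0$, the term $C\gamma T$ can be absorbed. Lemma~\ref{lem:stoch} now gives $T\prec d^{1/4}n^{-1/2}$, that is,
\begin{equation}\label{eq:euclid}
|\theta|\prec n^{-1/2},\qquad|\nu|\prec d^{1/4}n^{-1/2}.
\end{equation}
Here and in the next step, $\prec$ refers to a random variable that does not depend on $\theta$ and that dominates the left side on $\mathcal E_s$.

\smallskip
\noindent\emph{Step 4: the remainder in one coordinate.}
Inserting \eqref{eq:euclid} into \eqref{eq:r0}, and using the second entry of the minimum, gives $\|\rem_0\|_*\prec\sqrt d/n$. Hence
\[
|\rem|\le|\check v|+2d\|R_n\|_F|\theta|+\sqrt d\|\rem_0\|_*\prec\epsilon^2 .
\]
Separating the small coordinates again, and using $B_j\le CD_j$,
\[
|D^{-1}\nu|\le d^{1/4}|\nu|+C\bigl(|\bar v|+\sqrt d|\theta|+|\rem|\bigr)\prec\epsilon .
\]
Finally,
\[
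\varrho_j\le J_j^{-1/2}|\check v_j|+2dJ_j^{-1/2}|R_ne_j||\theta|+\|\rem_0\|_*+|D(G-I)e_j||D^{-1}\nu|+C\gamma|\theta| .
\]
By Lemma~\ref{lem:stoch}, the first term has $L^2$ norm at most $C\sqrt d/n$. The other terms, and $\gamma\omega_j$, are $\prec\sqrt d/n$. With \eqref{eq:coord} this bounds $|\zeta_j-\bar\zeta_j|$ as required. Since $\Log_o\mu_\theta=a(t)\theta$ and $(a(t)-1)|\zeta_j|\le C|\theta|^2\prec1/n$, part (b) follows.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}}.
Steps~1 and~2 prove, in the two cases, that
\begin{equation}\label{eq:diag}
J_j\,\E(\hat u_j-\bar u_j)^2\le Cd/n^2 .
\end{equation}
Since $\bar\zeta_j\prec n^{-1/2}$, the contribution of $\bar u_j$ on the exceptional events below is negligible.

\smallskip
\noindent\emph{Step 1: the depth-localized estimator.}
Let $\mathcal V$ be the event that empirical and true masses differ by at most $\delta/16$ on all halfspaces. Halfspaces have VC dimension $d+1$, so the expected supremum of this difference is at most $C\epsilon$ \citep[Theorem~8.3.23]{vershynin}. By the bounded differences inequality, $\Prob(\mathcal V^c)\le e^{-c_1n}$ with $c_1=c_1(\delta)>0$.

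On $\mathcal V$ we have $|\max\mathsf d_n-\frac12|\le\delta/16$, and therefore
\[
\{\mathsf d\ge\tfrac12-\tfrac{3\delta}8\}\subset\mathcal D_n\subset\{\mathsf d\ge\tfrac12-\tfrac{5\delta}8\}.
\]
For small $\delta_0$, Lemma~\ref{lem:depth} turns this into $\{|\xi|\le\eta\}\subset\mathcal D_n\subset\{|\xi|\le\eta_0\}$, with $\eta=c\delta^2$. The region $\mathcal D_n$ is convex and contains $0$, so the minimizer satisfies $\hat\theta^\top\nabla L(\hat\theta)\le0$. On the event of Proposition~\ref{prop:local} it is then interior to $\mathcal D_n$ by (a). Hence it is stationary and (b) applies. The rest of $\mathcal V$ has probability $O(n^{-k})$ for all $k$, and there $J_j\hat u_j^2\le CJ_jB_j^2\le Cd$.

On $\mathcal V^c$ we use that $\hat\theta$ lies in the convex hull of the points $Bg_i/\alpha(g_i)$, and that $\alpha\ge1/\kappa$. This gives
\[
J_j^{1/2}|\hat u_j|\le C\sqrt d\,\kappa^2\max_i\alpha(g_i)\max_i|g_{ij}|\prec n^2(1+\tr\Sigma).
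\]
The contribution of $\mathcal V^c$ is therefore negligible if $\tr\Sigma\le e^{c_1n/8}$. This proves \eqref{eq:diag}.

\smallskip
\noindent\emph{Step 2: the shell-constrained estimator.}
Constants may now depend on the spectral bounds. By Lemmas~\ref{lem:klein} and~\ref{lem:exp}, we can fix $\eta\le\eta_0$ such that, on $\mathcal E_s$ with $s$ small, $S_n(\mu_\theta)\in\shell$ whenever $|\xi|\le\eta$. There $Q_n^\shell=Q_n$, so a minimizer with $|\xi|<\eta$ is a stationary point of $L$.

The inequalities $Q_n^\shell(\hat\mu)\le Q_n^\shell(o)$ and $0\le\varphi(r)\le r$ give $P_n\rho(\hat\mu,X)^2\le C(d+\|r\|_n)^2$. Hence, for every sample,
\begin{equation}\label{eq:coercive}
|\hat u|\le C(d+\|r\|_n)\prec d .
\end{equation}
Also $J_j\le Cd$. It thus suffices to show that, with high probability, all minimizers satisfy $|\xi|<\eta$. Let $d_0$ be a large constant.

Suppose first that $d\ge d_0$. Since $\Prob(|g|^2\le d/2)\le e^{-d/16}$, the number of indices with $|g_i|^2\le d/2$ exceeds $n/d$ with probability at most $(ed\,e^{-d/16})^{n/d}\le e^{-cn}$. We exclude this event and work on $\mathcal E_s$. From $\varphi=\log\cosh-\log a$ and \eqref{eq:stheta},
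\[
F=\log\frac{a(\rho(\mu_\theta,X))}{a(r)}-\log\Bigl(1-\frac{\theta^\top Z}{a(r)}\Bigr).
\]
The function $a\ge1$ is Lipschitz. So for $t\le t_0$ we have $|F|\le C_{t_0}(|\theta|+|\theta^\top Z|)/a(r)$, and consequently
\begin{equation}\label{eq:Fsmall}
|F|\le C_{t_0}|\theta|,\qquad\|F\|_n\le C_{t_0}|\theta|/\sqrt d .
\end{equation}
At $t=1$ this gives $P_n[\varphi(\rho(\mu_\theta,X))-\varphi(r)]=\log\cosh1-P_nF\ge1/4$. By geodesic convexity the left side is at least $t/4$ for all $t\ge1$. The covariance part of $Q_n^\shell$ is at least $\frac d2(\log\lambda_--1)$ everywhere and at most $\frac d2\log\lambda_+$ at $o$. So all minimizers satisfy $t\le t_0:=4+4\log(\lambda_+/\lambda_-)$.

For such $\theta$ we use the quantities defined in the proof of Lemma~\ref{lem:exp}. Block determinants give $\sigma^2\det M=\det G_\theta^+=\sigma_\circ^2\det G_\theta$. Moreover,
\[
\sigma_\circ^2\ge\lambda_{\min}(G_\theta^+),\qquad\sigma^2=\min_zP_n[e^{2F}(\alpha-y^\top z)^2]\le\frac{\lambda_{\max}(G_\theta^+)}{1+|\xi|^2}.
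\]
By the Cauchy--Binet formula, $\log\det G_\theta$ is convex in the $n$ values of $F$. Hence $\log\det G_\theta\ge\log\det G+2P_n[qF]$. Using $\|q-d+1\|_n\le C\sqrt d$, \eqref{eq:Fsmall} and $\|B\|\le C/\sqrt d$, we get
\[
L(\theta)-L(0)\ge\tfrac12\log(1+|\xi|^2)-C\gamma-C\min(1,|\xi|/\sqrt d).
\]
A minimizer satisfies $Q_n(\hat\mu)\le Q_n^\shell(\hat\mu)\le Q_n^\shell(o)=Q_n(o)$. This first forces $|\xi|\le C$, and then $|\xi|<\eta$ if $s$ is small and $d_0$ is large.

Suppose now that $d<d_0$. By \eqref{eq:coercive} and \eqref{eq:ros}, with high probability all minimizers lie in a fixed ball. Consider the parameters with location in this ball, covariance in $\shell$, and $|\xi|\ge\eta$. The family is identifiable \citep[Theorem~4.2]{you}. By compactness, the Kullback--Leibler divergence from the truth is at least $c$ on this set, uniformly in $\Sigma$. The log-density and its parameter gradient are bounded on compact sets by a polynomial in $r$ \citep[Proposition~3.2]{you}. Apply \eqref{eq:ros} to this polynomial and to the log-likelihood ratio at the points of a finite net. With high probability the sample log-likelihood ratio is then negative on the whole set. This proves \eqref{eq:diag}.

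\smallskip
\noindent\emph{Step 3: the cross term.}
By equivariance under coordinate reflections, the matrices in \eqref{eq:bahadur} and \eqref{eq:loewner} are diagonal. So \eqref{eq:diag} gives \eqref{eq:bahadur}, and also $\E|\hat u|^2\le C\tr J^{-1}/n\le C/n$.

Equivariance under translations gives
\[
\E_{se_j}(\Log_o\hat\mu)_j=\E(\Log_o\Phi_{se_j}\hat\mu)_j .
\]
We differentiate at $s=0$. This is justified by the Gaussian tails of the model and the bound $|\hat u|\le C(d+\max_ir_i)$. By \eqref{eq:field} and \eqref{eq:elem},
\[
nJ_j\,\E[\hat u_j\bar u_j]=\E\bigl[a(|\hat u|)-b(|\hat u|)\hat u_j^2\bigr]\in\bigl[1,\ 1+\tfrac13\E|\hat u|^2\bigr].
\]
Inserting this and \eqref{eq:diag} into $\E\hat u_j^2=\E(\hat u_j-\bar u_j)^2+2\E[\hat u_j\bar u_j]-(nJ_j)^{-1}$ proves \eqref{eq:loewner}.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:ui}}.
For a unit vector $w$ we have $w^\top J^{-1/2}\score\prec d^{1/4}$. Lyapunov's condition with fourth moments therefore holds when $d/n\to0$, and \eqref{eq:bahadur} gives the normal limit.

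For fixed $d$, the vector $\sqrt n\,\bar u$ is bounded in $L^4$, and $\sqrt n(\hat u-\bar u)\to0$ in $L^2$. Both hold uniformly over all locations and over covariances near an interior point of $\shell$. This gives uniform integrability of $n|\hat u|^2$. Step~2 above does not use the tie-breaking rule, so the conclusion holds for every measurable maximizer.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:local-lower}}.
We use the scalar van Trees inequality \citep{gill}: if a smooth family on $[-\ell,\ell]$ has Fisher information at most $I_0$, then the quadratic Bayes risk under the prior $\ell^{-1}\cos^2(\pi s/2\ell)$ is at least $(I_0+\pi^2/\ell^2)^{-1}$.

Consider the box $|h_j|\le K(nJ_j)^{-1/2}$, which lies in the ball of the statement. On it, $h^\top Jh\le K^2d/n$ and $t^2:=|h|^2\le CK^2/n$. The formula for the derivative of the matrix exponential gives $\Phi_h^{-1}\partial_j\Phi_h=\mathsf X_w+\diag(0,\mathsf R)$, where
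\[
w=e_j+\Bigl(\frac{\sinh t}t-1\Bigr)\Bigl(e_j-\frac{h_jh}{t^2}\Bigr),\qquad\mathsf R=\frac{\cosh t-1}{t^2}(e_jh^\top-he_j^\top).
\]
The score for $h_j$ is thus distributed as $w^\top\score+g^\top B^{-1}\mathsf RBg$. The two terms are centered, and they are orthogonal by parity. By \eqref{eq:J}, the variance of the second is at most
\[
2\|B^{-1}\mathsf RB\|_F^2\le C\bigl(B_j^{-2}|Bh|^2+B_j^2|B^{-1}h|^2\bigr)\le CJ_j\,h^\top Jh/d\le CJ_jK^2/n .
\]
Since $J_j\ge c\sqrt d$, we also have
\[
|J^{1/2}w|\le(1+Ct^2)J_j^{1/2}+C|h_j||J^{1/2}h|\le(1+CK^2/n)J_j^{1/2}.
\]
So the information for $h_j$ in the sample is at most $nJ_j(1+CK^2/n)$ throughout the box.

Put the product of the cosine priors on the box. Apply the van Trees inequality to $(\Log_o\tilde\mu)_j$, conditionally on the other coordinates of $h$, and sum over $j$. The claim follows because $\rho(\tilde\mu,\Exp_oh)\ge|\Log_o\tilde\mu-h|$ in nonpositive curvature.

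\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:price}}.
The upper bound is Theorem~\ref{thm:main}(i). For the lower bounds put $k=d-1$.

\smallskip
\noindent\emph{Step 1: a limit experiment.}
Take $\mu=\Exp_o(te_1)$ with $t\in\R$, and $\Sigma=\diag(\lambda,\varepsilon^2\Psi)$ with $\lambda>0$ and $\Psi$ positive definite of size $k$. Parameterize $\Hh^d$ by $(T,Y)\in\R\times\R^k$ through
\[
x=\bigl(\sqrt{1+\varepsilon^2|Y|^2}\cosh T,\ \sqrt{1+\varepsilon^2|Y|^2}\sinh T,\ \varepsilon Y\bigr).
\]
The translation $\Phi_{te_1}$ adds $t$ to $T$, and $\rho(x,\mu)\ge|T-t|$. Write $Z=(W,\varepsilon W')$, with $W\sim N(0,\lambda)$ and $W'\sim N(0,\Psi)$. The observation satisfies
\[
\tanh(T-t)=W/a(r),\qquad Y=e^{\varphi(r)}W',\qquad r^2=W^2+\varepsilon^2|W'|^2 .
\]
The map $(W,W')\mapsto(T,Y)$ is a diffeomorphism for each $\varepsilon\ge0$ and is smooth in $\varepsilon$. So the densities converge pointwise as $\varepsilon\to0$. By Scheff\'e's lemma the laws converge in total variation to that of
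\begin{equation}\label{eq:limit}
T=t+W,\qquad Y=e^{\varphi(W)}W',
\end{equation}
where $\varphi$ is extended as an even function.

In the same limit, $\score_1\to W/\lambda-(W'^\top\Psi^{-1}W'-k)\varphi'(W)$ in $L^2$. This is the score for $t$ in \eqref{eq:limit}. The other eigenvalues of $J^{-1}$ tend to $0$ by \eqref{eq:J}. Hence
\[
\tr J^{-1}\to1/J_0,\qquad J_0=1/\lambda+2k\,m_\lambda,\qquad m_\lambda=\E\varphi'(W)^2\in(0,1).
\]

\smallskip
\noindent\emph{Step 2: the factor $1+cd/n$.}
Let $\lambda=1$, and let $\Psi^{-1}$ have the Wishart law with $k$ degrees of freedom and identity scale. Given $t$ and a sample from \eqref{eq:limit}, $\Psi^{-1}$ is Wishart with $n+k$ degrees of freedom and scale $(I+\sum_iW_i'W_i'^\top)^{-1}$. The score for $t$ in the mixture over $\Psi$ is the posterior mean of the full score, namely
\[
\sum_{i=1}^n\bigl\{W_i-((n+k)\ell_i-k)\varphi'(W_i)\bigr\},\qquad\ell_i=W_i'^\top\Bigl(I+\sum_lW_l'W_l'^\top\Bigr)^{-1}W_i' .
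\]
With $g_i'=\Psi^{-1/2}W_i'$ we have $\ell_i=g_i'^\top(\Psi^{-1}+\sum_lg_l'g_l'^\top)^{-1}g_i'$. This is a leverage of an $(n+k)\times k$ standard Gaussian matrix, so $\ell_i\sim\mathrm{Beta}(k/2,n/2)$. Thus $(n+k)\ell_i$ has mean $k$ and variance $2kn/(n+k+2)$. The $W_i$ are independent, symmetric and independent of the $\ell_i$, so all cross terms vanish. The information in the mixture is
\[
I_n=n\Bigl(1+2km_1\frac n{n+k+2}\Bigr).
\]

Suppose an estimator has risk ratio at most $\mathcal M$ whenever $\tr\Sigma\le2$. Clip its $T$ coordinate to $[-K,K]$, and give $t$ the cosine prior on this interval. The loss is then bounded. For each $(t,\Psi)$, the upper limit of the risk as $\varepsilon\to0$ is at most $\mathcal M/(nJ_0)$. By Fatou's lemma the same holds for the Bayes risk. By convergence in total variation and the van Trees inequality, the lower limit of the Bayes risk is at least $(I_n+\pi^2/K^2)^{-1}$. Letting $K\to\infty$,
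\[
\mathcal M\ge\frac{nJ_0}{I_n}=1+\frac{2km_1(k+2)}{n+k+2+2km_1n}\ge1+\frac{m_1d}{3n}.
\]

\smallskip
\noindent\emph{Step 3: large covariances.}
Let $\lambda=\tau/2$ and $t_1=\sqrt\lambda/k$. In \eqref{eq:limit}, compare $(t,\Psi)=(0,I)$ with $(t_1,e^{2t_1}I)$. Suppose $T\ge2\sqrt\lambda$. The density of $T$ is then larger under the second parameter. The logarithm of the ratio of the second conditional standard deviation of $Y$ to the first is
\[
t_1+\varphi(T-t_1)-\varphi(T)=\int_{T-t_1}^T(1-\varphi'(s))\,ds\in[0,1/k],
\]
because $0\le1-\varphi'(s)\le1/s$. On this set the second joint density is therefore at least $e^{-1}$ times the first. The set has probability greater than $e^{-4}$ under the first law. So the minimum of the two $n$-sample densities has integral greater than $e^{-5n}$, and the same holds for small $\varepsilon>0$.

The two locations are at distance $t_1$. By the two-point bound, every estimator has risk at least $t_1^2e^{-5n}/4$ at one of the two parameters. Since $\tr J^{-1}\le C$, we conclude that $\mathcal M_{n,d}(\tau)\ge c\,\tau e^{-5n}/d^2$.

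\end{document}
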